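\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,url}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\hphi}{\hat\phi}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\noindent{\scriptsize\textsc{MSC Classification: 58D15, 68T99, 90C26.
Keywords: Manifold Learning, Embedding Spaces, Discretized Gradient Flow,
Boundary Gluing}}
\vskip 0.3in

\title[Growing a Ball onto a Closed Manifold]
{Growing a Ball onto a Closed Manifold by Discretized Gradient Flow}
\author{Claude}
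\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent in a space of embeddings cannot change the topology of the
domain, and it may stop far from the data. Gold and Rosenberg speculated that
one could nevertheless start from a ball and let the flow glue up the
boundary. We construct a penalty function for which this happens, up to a
prescribed error $\eps$. Let $M\subset\R^N$ be a closed, connected, smooth
submanifold of known dimension $k$, reach at least one, and unknown topology.
Suppose that the data lie within Hausdorff distance $\eps^{a}$ of $M$. Started
from a small flat disc spanned by $k+1$ data points, Sobolev gradient descent
with a constant step size stays embedded and converges. With at most
$\eps^{-a}$ exceptions, the iterates are uniformly $\eps$-close to maps of the
ball onto $M$ which identify only boundary points, and so is the limit. The
exponent $a$ depends only on $k$, and no bound depends on $N$. The penalty uses
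an approximation to the volume $V$ of $M$, which can be replaced by a one
dimensional search. We require $\eps$ to be smaller than $e^{-V}$ and than a
threshold depending on $k$ and on the derivative of the second fundamental
form of $M$.
\end{abstract}

\maketitle

\section{Introduction}

In manifold learning, a finite set $Y\subset\R^N$ is assumed to lie near an
unknown $k$-dimensional submanifold $M$, and the task is to recover $M$
together with coordinates on it. The variational approach fixes a compact
domain, puts a penalty function $P$ on the space $\calE$ of embeddings of the
domain into $\R^N$, and runs the discretized gradient flow
\begin{equation}\label{flow}
\phi_{n+1}=\phi_n-t\,\nabla P(\phi_n).
\end{equation}
Gold and Rosenberg \cite{GR} studied this infinite dimensional scheme and
estimated the length of a single step which keeps the map embedded. They also
listed the obstacles to a full theory. The admissible steps may shrink so fast
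that the flow stalls, the iterates need not converge, and a limit may be a poor
local minimum. Moreover, the domain has to be chosen before the topology of $M$
is known. At the end of \cite[\S6]{GR} they suggest a way around the last
obstacle. A closed connected manifold is a ball with identifications on its
boundary, so one might always start from a ball, penalize its boundary, and
hope that the flow finds both the right dimension and the right
identifications.

In this paper we prove the gluing part of this speculation, with the dimension
$k$ given. Scale $M$ to have reach at least one, and let $V$ be its volume and
$\II$ its second fundamental form. Fix an accuracy $\eps\le\eps_0(k)$ with
$\eps\le e^{-V}$ and $\eps\sup|\nabla\II|\le1$, and suppose that $Y$ is within
Hausdorff distance $\eps^a$ of $M$, where $a=a(k)$. Our main result,
Theorem~\ref{thm:main}, concerns a real analytic penalty on embeddings of the
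closed unit ball $B\subset\R^k$. It is built from $Y$, $\eps$ and a target
volume $v$. We start \eqref{flow} at a tiny flat disc spanned by $k+1$ data
points, and take the step size to be a fixed power of $\eps$. Then
\begin{itemize}
\item the flow stays in $\calE$ for all time and converges to an embedding;
\item if $V-\eps^{k+1}\le v\le V$, the limit and all but $\eps^{-a}$ of the
iterates lie over $M$ in a single sheet, miss volume at most $\eps$, and are
uniformly $\eps$-close to maps which present $M$ as $B$ with its boundary
glued.
\end{itemize}
If $V$ is unknown, it suffices to try $v$ on a grid and keep the iterate of
largest volume. Nothing is assumed about the topology of $M$ beyond
connectedness, and the bounds do not involve $N$ or the number of data points.
To our knowledge, this is the first theorem in which gradient descent through
embeddings recovers a closed manifold of unknown topology from a start near a
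single point.

The penalty has the form
\begin{equation}\label{penalty}
P(\phi)=R(\phi)^b\bigl(F(\phi)+\lambda G(\phi)^{2q}\bigr)+\omega\|\phi\|_s^2 .
\end{equation}
Here $F$ measures the distance from $\phi(B)$ to the data, $G$ compares the
volume of $\phi(B)$ with $v$, and $\|\cdot\|_s$ is a Sobolev norm. The
regularizer $R$ is scale invariant. It contains the volume of the boundary, as
proposed in \cite{GR}, along with stretching, self-repulsion and bending
terms. Any such regularizer has to blow up as the boundary closes. For this
reason $R$ \emph{multiplies} the other terms, so that only its relative rate of
growth matters. We show that the ball can always be inflated so that $G$ falls
at a definite relative rate while $R$ grows at a bounded relative rate, however
complicated the ball has become. Hence the flow cannot jam.

The result has clear limits. The penalty is designed for the proof, and unlike
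those recommended in \cite{GR} it is not invariant under reparametrization. The
exponent $a$ is very large, and since $\eps\le e^{-V}$, our bounds are
exponential in $V$. We count gradient steps, not arithmetic operations. We do
not address the collapse of dimension.

The paper is arranged as follows. \S2 reviews earlier work, and \S3 outlines
the proof. In \S4 we construct the inflating vector fields. \S5 defines the
penalty and proves the main theorem. \S6 discusses open questions, and
Appendix~A proves a truncation lemma used in \S4.
\medskip

We end the introduction with the precise meaning of gluing. Recall that $M$ has
\emph{reach at least one} if every $z$ with $\dist(z,M)<1$ has a unique nearest
point $\pi(z)\in M$.

\begin{defn}
A \emph{gluing map} is a continuous surjection $\Psi:B\to M$ such that
$\Psi(\partial B)$ has measure zero, and such that $\Psi(x)=\Psi(x')$ with
$x\ne x'$ only if $x,x'\in\partial B$.
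\end{defn}

Since $B$ is compact, a gluing map induces a homeomorphism
$B/\!\!\sim\ \to M$, where $\sim$ identifies only boundary points.

\begin{defn}
A $C^2$ embedding $\phi:B\to\R^N$ is an \emph{$\eps$-chart} of $M$ if
\begin{enumerate}
\item[(a)] there is a gluing map $\Psi$ with $\sup_B|\phi-\Psi|\le\eps$;
\item[(b)] $\pi\circ\phi:B\to M$ is an embedding;
\item[(c)] $M\setminus\pi(\phi(B))$ has volume at most $\eps$.
\end{enumerate}
\end{defn}

In particular, the image of an $\eps$-chart is within Hausdorff distance $\eps$
of $M$.

\section{Related work}

Fitting a parametrized manifold by minimizing an energy goes back to the
principal curves of Hastie and Stuetzle \cite{HS}. Regularized versions include
\cite{Smola} and the elastic maps of Gorban and Zinovyev \cite{GZ}, who note
that their algorithm is only guaranteed to reach a local minimum. Recently,
Meng and Perez \cite{MP} proved convergence of an alternating scheme for a
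given template manifold, under hypotheses which include uniqueness of the
global minimizer. Vigouroux \emph{et al.}\ \cite{Vig} give approximation
guarantees at small loss for manifolds which admit a global chart. Our setting
is that of \cite{GR}, whose estimate applies to one step at a time.

The closest result on the shape of the answer is due to Kvalheim and Sontag
\cite{KS,KS2}. They show that an autoencoder can reproduce a compact manifold
away from a set of small measure, by removing a neighborhood of a cut locus or
a similar set. This is an existence theorem, and they point out in \cite{KS}
that it does not imply that training finds such a chart. Theorem~\ref{thm:main}
gives a descent method which does.

There are also reconstruction methods which do not use gradient flow, such as
unions of balls \cite{NSW}, local polynomials \cite{AL}, and the work of
Fefferman \emph{et al.}\ \cite{FILN,FMN}. They need far fewer samples than we
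do, and they describe $M$ by many local pieces. Our theorem is about
optimization, and makes no claim of statistical efficiency.

One might expect the problem to be easier if the domain had the correct
topology. A theorem of Nabutovsky \cite{Nab} points the other way. For
$k\ge5$, no computable function of the ratio
$\mathrm{volume}^{1/k}/\mathrm{reach}$ of an embedded sphere in $\R^{k+1}$
bounds the ratios needed in an isotopy to the round sphere. In contrast, all
the embeddings in our flow have distortion bounded by a power of $1/\eps$.

Several ingredients come from elsewhere. Inflation forces appear in Cohen's
balloon model \cite{Cohen}. Repulsive double integrals go back to O'Hara
\cite{OH}, and are combined with Sobolev gradients in \cite{YSC}. The product
in \eqref{penalty} is modeled on Karmarkar's potential function for linear
programming \cite{Kar}. Expansion of arbitrary planar sets by bi-Lipschitz maps
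was proved by Basu, Sidoravicius and Sly \cite{BSS}, and for small sets by
Fischer and Kneuss \cite{FK}. We need an infinitesimal version in all
dimensions, which we obtain from the Lipschitz truncation of Acerbi and Fusco
\cite{AF}. Finally, convergence of the whole sequence of iterates follows the
argument of Absil, Mahony and Andrews \cite{AMA}, with the
{\L}ojasiewicz--Simon inequality in the form given in \cite{FM}.

\section{Proof Outline for the Main Theorem}

\subsection{General Overview}
Everything takes place in the sublevel set $\{P\le1\}$, which contains the
initial disc by Lemma~\ref{lem:seed}. On this set $F\le R^{-b}$. Thus $\phi(B)$
is much closer to $M$ than the scale on which it can bend or approach itself,
and so it projects injectively to a domain $\Omega\subset M$
(Proposition~\ref{prop:chart}).

Suppose that the volume of $\phi(B)$ is still below the target.
Theorem~\ref{thm:inflate} gives a Lipschitz vector field $Z$ on $M$ which
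increases the volume of $\Omega$ at a rate that does not depend on the shape of
$\Omega$. We move $\phi$ along $Z$ and at the same time contract it towards $M$
in the normal direction. Both $F$ and $G^{2q}$ then decrease faster than $R^b$
increases, which bounds $\|\nabla P\|_s$ from below
(Proposition~\ref{prop:gradient}). Since there is a uniform step size
(Proposition~\ref{prop:step}), this can happen only a bounded number of times.
At all other times $\Omega$ nearly fills $M$, and pushing $\partial\Omega$ to
its cut locus gives the gluing map (Lemma~\ref{lem:glue}).

\subsection{Note on the Choice of Constants}
The letters $c,C$ denote positive constants which depend only on $k$ and may
change from line to line. The parameters are explicit powers of $\eps$, listed
in \eqref{params}, except for three. The integer $q$ and the weight $\omega$
are chosen, in this order, in the proof of Proposition~\ref{prop:gradient}. The
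step size $t^*$ is chosen in Proposition~\ref{prop:step}. The constants used to
choose $q$ do not depend on $q$. We always take $\eps\le\eps_0(k)$, where
$\eps_0(k)$ is fixed last, so any constant can be absorbed by a factor
$\eps^{-1}$.

\section{Vector Fields which Inflate a Domain}\label{sec:inflate}

In this section $M\subset\R^N$ is a closed connected smooth $k$-manifold of
reach at least one, with $k\ge1$, and $\Gamma\ge1$ bounds the operator norm of
$\nabla\II$. Write
$$\delta(z)=\dist(z,M),\qquad U=\{\delta<1/2\},\qquad
M(y,\varrho)=\{y'\in M:|y'-y|<\varrho\},$$
and let $D(\varrho)\subset\R^k$ be the open disc of radius $\varrho$ about $0$.
We use the following standard consequences of the reach bound; see
\cite[Thms.~4.8, 4.18]{Fed} and \cite[\S\S5--6]{NSW}. All norms in this list
are operator norms.

\begin{enumerate}
\item[(G1)] $\|\II\|\le1$. The map $\pi$ is smooth on $U$, with
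$\|d\pi_z\|\le(1-\delta(z))^{-1}$. For $y,y'\in M$, the component of $y'-y$
normal to $T_yM$ has length at most $|y'-y|^2/2$.
\item[(G2)] There is an absolute constant $\rho_0\in(0,1/100)$ such that near
each $y\in M$, the manifold is a graph $g_y:D(10\rho_0)\to M$ over
$T_yM\simeq\R^k$. Here $g_y(0)=y$, $\|dg_y\|\le2$, $\|d^2g_y\|\le C$, and
$$M(y,\varrho)\subset g_y(D(\varrho))\subset M(y,2\varrho)
\qquad(\varrho\le10\rho_0).$$
In particular, the volume of $M(y,\varrho)$ lies between $c\varrho^k$ and
$C\varrho^k$ for these $\varrho$.
\item[(G3)] $\|d^3g_y\|\le C\Gamma$, and $\|d^2\pi\|\le C\Gamma$ on $U$.
\end{enumerate}
For the first bound in (G3), differentiate the identity which says that the
normal part of $d^2g_y$ is $\II(dg_y,dg_y)$. For the second, write
$\pi(z)=g_y(\xi)$ and differentiate the equation
$dg_y(\xi)^T(z-g_y(\xi))=0$ twice. At a point with $\pi(z)=y$, its linearization
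in $\xi$ has an inverse of norm at most $2$.

We write $|\Omega|$ for $k$-dimensional volume and $|\partial\Omega|$ for
$(k-1)$-dimensional volume. The natural way to inflate a set is to prescribe
the divergence of a vector field on it. However, a bounded function need not be
the divergence of a Lipschitz field \cite{McM}. An integrated version is
enough for us, and we begin with the Euclidean case.

\begin{lem}\label{lem:euclid}
Let $D\subset\R^k$ be an open disc and let $E\subset D$ be measurable. There is
a $C$-Lipschitz field $\xi:\R^k\to\R^k$ which vanishes outside $D$ and
satisfies
$$\int_E\dv\xi\ \ge\ \tfrac14\min\{|E|,|D\setminus E|\}.$$
\end{lem}

\begin{proof}
Let $f=1_E-|E|/|D|$ on $D$. Then $|f|\le1$, $\int_Df=0$, and
$$\mu:=\int_Df^2=|E|\,|D\setminus E|/|D|\ge\tfrac12\min\{|E|,|D\setminus E|\}.$$
By Bogovski\u{\i}'s theorem \cite{Bog}, a function $f\in L^2(D)$ of mean zero is
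the divergence of a field $\zeta\in W^{1,2}_0(D,\R^k)$ with
$\|d\zeta\|_{2}\le C\|f\|_2$. For $\tau\ge1$, Lemma~\ref{lem:trunc} gives a
$C\tau$-Lipschitz field $\xi$, vanishing outside $D$, with
$|\{\xi\ne\zeta\}|\le C\mu\tau^{-2}$. Almost everywhere on $\{\xi=\zeta\}$ we
have $\dv\xi=f$. Since $\int_D\dv\xi=0$,
$$\int_E\dv\xi=\int_Df\dv\xi
=\mu+\int_{\{\xi\ne\zeta\}}f\,(\dv\xi-f)\ge\mu-C\mu/\tau.$$
Take $\tau$ to be a large constant.
\end{proof}

On $M$ we also need control of second derivatives. This is where the volume of
the boundary enters.

\begin{thm}\label{thm:inflate}
There is $c_0=c_0(k)>0$ with the following property. Let $\Omega\subset M$ be a
compact domain with nonempty $C^1$ boundary, and set
$m=\min\{|\Omega|,|M\setminus\Omega|,1\}$. Then there is a smooth tangent
vector field $Z:M\to\R^N$ such that
$$|Z|\le1,\qquad |Z(y)-Z(y')|\le|y-y'|,\qquad
\int_\Omega\dv_MZ\ge c_0m,$$
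and $\|d^2(Z\circ\pi)\|\le C(\Gamma+|\partial\Omega|/m)$ on $U$.
\end{thm}

\begin{proof}
Take a maximal $\rho_0$-separated set $\{z_j\}\subset M$, so the sets
$M(z_j,\rho_0)$ cover $M$. Put $g_j=g_{z_j}$, $M_j=g_j(D(3\rho_0))$ and
$M_j'=g_j(D(4\rho_0))$. If $y\in M_j'$, then $M(z_j,\rho_0/2)\subset
M(y,9\rho_0)$. These subsets are disjoint, so by (G2) each point lies in at most
$C$ of the sets $M'_j$.

Let $m_j=\min\{|M_j\cap\Omega|,|M_j\setminus\Omega|\}$. We claim that
\begin{equation}\label{summ}
\textstyle\sum_jm_j\ge cm.
\end{equation}
Choose $c'>0$ such that every $M(y,\rho_0)$ has volume at least $2c'$. We may
assume that all $m_j<c'$, since otherwise \eqref{summ} holds. Then each $j$ is
of exactly one of two types: either $|M_j\cap\Omega|<c'$ or
$|M_j\setminus\Omega|<c'$. If $M(z_i,\rho_0)$ meets $M(z_j,\rho_0)$, then
$M_i\cap M_j\supset M(z_i,\rho_0)$, so $i$ and $j$ have the same type. As $M$ is
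connected, all indices have the same type. Thus $\sum m_j\ge|\Omega|$ or
$\sum m_j\ge|M\setminus\Omega|$, which proves \eqref{summ}.

Let $E_j=g_j^{-1}(\Omega)$. Lemma~\ref{lem:euclid}, applied in $D(3\rho_0)$,
gives a $C$-Lipschitz field $\xi_j$ with $\int_{E_j}\dv\xi_j\ge cm_j$. Let
$\xi_j^\rho$ be its mollification at scale $\rho\le\rho_0$. It is supported in
$D(4\rho_0)$, with $|\xi_j^\rho|+|d\xi_j^\rho|\le C$ and
$|d^2\xi_j^\rho|\le C/\rho$. Translating $1_{E_j}$ by a vector of length at most
$\rho$ changes it by at most $\rho\,|\partial\Omega\cap M_j'|$ in
$L^1(D(3\rho_0))$. Moving the mollifier onto $1_{E_j}$, we get
$$\int_{E_j}\dv\xi_j^\rho\ge cm_j-C\rho\,|\partial\Omega\cap M_j'|.$$
Let $J_j\ge1$ be the Jacobian of $g_j$. Define $Z_j$ by
$Z_j\circ g_j=J_j^{-1}dg_j(\xi_j^\rho)$, and extend it by zero. Then
$(\dv_MZ_j)\circ g_j=J_j^{-1}\dv\xi_j^\rho$, so $Z'=\sum_jZ_j$ satisfies
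$$\int_\Omega\dv_MZ'=\sum_j\int_{E_j}\dv\xi_j^\rho
\ge cm-C\rho\,|\partial\Omega|.$$
This is at least $cm/2$ for $\rho=\min\{\rho_0,c''m/|\partial\Omega|\}$ with
$c''$ small.

The inverse of $g_j$ is the restriction of an affine projection. By (G1)--(G3)
and the bounded overlap, $Z'$ and its first derivative are bounded by $C$, and
$\|d^2(Z'\circ\pi)\|\le C(\Gamma+\rho^{-1})$. Also
$|Z'(y)-Z'(y')|\le C|y-y'|$: use the chart $g_y$ if $|y-y'|<\rho_0$, and the
bound on $|Z'|$ otherwise. Now divide $Z'$ by a constant.
\end{proof}

\section{Estimates for the Flow of an Embedded Ball}\label{sec:flow}

\subsection{Notation and Definitions}\label{sec:notation}

\begin{enumerate}
\item Set $s=k+3$, $p=8k$ and $b=16k+30$. For a positive integer $q=q(k)$, set
\begin{equation}\label{params}
\kappa=\eps^{k+1},\quad \gamma=\eps^{p(k+2)},\quad r=\gamma^b,\quad
\lambda=r^{2(k+1)q+2},\quad \eta=\lambda^{10}.
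\end{equation}
The weight $\omega\in(0,1)$ will also be a power of $\eps$. A quantity is
\emph{polynomially bounded} if it is at most $\eps^{-a}$ for some $a=a(k)$.

\item Throughout \S\ref{sec:flow} we make the following assumptions.
\begin{enumerate}
\item[(H1)] $M\subset\R^N$ is a closed connected smooth $k$-manifold of reach at
least one and volume $V$.
\item[(H2)] $0<\eps\le\eps_0(k)$, $V\le\log(1/\eps)$, and
$\|\nabla\II\|\le1/\eps$.
\item[(H3)] $Y=\{y_1,\dots,y_L\}$ is within Hausdorff distance $\eta$ of $M$,
and the origin is placed at a point of $Y$.
\end{enumerate}
Every closed connected smooth submanifold satisfies (H1) after a dilation, and
then satisfies (H2) for all small $\eps$. We use \S\ref{sec:inflate} with
$\Gamma=1/\eps$.

\item $H^s=H^s(B,\R^N)$ has the inner product
$\langle u,w\rangle_s=\sum_{|\alpha|\le s}\int_B\partial^\alpha u\cdot
\partial^\alpha w$, and $\nabla P$ is the gradient for this inner product. The
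inclusion $H^s\subset C^2$ is compact, and $\calE\subset H^s$ is the open set of
injective immersions. We write $\|\cdot\|_s$ for the $H^s$ norm, and
$\|\cdot\|_p$, $\|\cdot\|_{2p}$ for Lebesgue norms. Derivatives of maps on $B$
are measured in the Hilbert--Schmidt norm. The constants in the Sobolev and
Morrey inequalities do not depend on $N$, as one sees by applying them to
$e\cdot u$ for unit vectors $e\in\R^N$.

\item For $\phi\in\calE$, let $A=A(\phi)$ be the volume of $\phi(B)$. Put
$\ell=A^{1/k}$ and $\hphi=\phi/\ell$. Let $S$ be the $(k-1)$-volume of
$\hphi(\partial B)$, so $S=2$ if $k=1$. The \emph{regularizer} is
$$R=\frac1\gamma\left(1+S^{2p}+\int_B|d\hphi|^{4p}
+\int_B\!\int_B\frac{|x-x'|^p\,dx\,dx'}{|\hphi(x)-\hphi(x')|^p}\right)
+\int_B|d^2\hphi|^p .$$
Note that $R\ge1/\gamma$.

\item The \emph{data term} is $F=\ell^{-2}\int_BW(\phi(x))\,dx$, where
$$W(z)=\eta-\beta\log\Bigl(\frac1L\sum_{i=1}^Le^{-|z-y_i|^2/\beta}\Bigr),
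\qquad\beta=\frac{\eta}{\log(2L)}.$$
Thus $W$ is a smooth version of $\dist(z,Y)^2$.

\item Fix a target volume $v$ with $0<v\le\log(1/\eps)$. The \emph{volume term}
and the \emph{penalty} are
$$G=\frac{e^{v-A}-1}{A},\qquad P_0=R^b(F+\lambda G^{2q}),\qquad
P=P_0+\omega\|\phi\|_s^2.$$
The manifold $M$ does not appear in these definitions.

\item For fixed $\phi\in\calE$ and $u\in C^1(B,\R^N)$, let
$$[u]=\sup_{x\ne x'}\frac{|u(x)-u(x')|}{|\phi(x)-\phi(x')|}.$$
Passing from $\phi$ to $\phi+tu$ multiplies the length of every chord and every
tangent vector by a factor between $1-|t|[u]$ and $1+|t|[u]$. Hence $A$, $\ell$
and each term inside the parentheses in $R$ have logarithmic derivative at most
$C[u]$ in absolute value. Setting $I=\int_B|d^2\phi|^p$, we obtain
\begin{equation}\label{firstorder}
|d\log\ell(u)|\le C[u],\qquad dR(u)=\calL_R(u)+\ell^{-p}dI(u),\qquad
|\calL_R(u)|\le C[u]R,
\end{equation}
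where $\calL_R$ is a linear functional on $C^1$, and $u\in C^2$ in the middle
formula.
\end{enumerate}

\subsection{The Data Term and the Initial Disc}

\begin{lem}\label{lem:W}
On $\R^N$ we have $W\ge\eta$, $\delta^2\le2W$ and $d^2W\le2\,\mathrm{Id}$. For
$z\in U$,
$$W(z)\le\delta(z)^2+4\eta,\qquad |\nabla W(z)-2(z-\pi(z))|\le C\sqrt\eta.$$
\end{lem}

\begin{proof}
Comparing the sum with its largest term gives
$\eta\le W(z)-\dist(z,Y)^2\le2\eta$. Since $|\dist(z,Y)-\delta(z)|\le\eta$, the
bounds on $W$ follow. Let $\alpha_i$ be the probability weights proportional to
$e^{-|z-y_i|^2/\beta}$. Then $\nabla W=2(z-\sum\alpha_iy_i)$, and $d^2W$ is
$2\,\mathrm{Id}$ minus $4/\beta$ times the covariance matrix of the $y_i$ for
these weights. Moreover,
$$\sum\alpha_i|z-y_i|^2=W-\eta-\beta\sum\alpha_i\log(L\alpha_i)\le W.$$
Let $z\in U$, and pick $y_i'\in M$ within $\eta$ of $y_i$. It follows that
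$\sum\alpha_i|z-y_i'|^2\le\delta(z)^2+C\eta$. On the other hand, $z-\pi(z)$ is
normal to $M$, so (G1) gives
$|z-y_i'|^2\ge\delta(z)^2+\frac12|y_i'-\pi(z)|^2$. Hence
$\sum\alpha_i|y_i'-\pi(z)|^2\le C\eta$, and
$|\sum\alpha_iy_i-\pi(z)|\le C\sqrt\eta$.
\end{proof}

\begin{defn}
A \emph{seed disc} is a linear map $\phi_0(x)=\sum_{i=1}^kx_i\tilde y_i$, where
$\tilde y_1,\dots,\tilde y_k\in Y$ and every entry of the matrix
$(\tilde y_i\cdot\tilde y_j)-r^2\mathrm{Id}$ has absolute value at most
$r^2/(2k)$.
\end{defn}

\begin{lem}\label{lem:seed}
Seed discs exist. Every seed disc lies in $\calE$ and has $P(\phi_0)\le1$.
\end{lem}

\begin{proof}
Let $y=\pi(0)$, so $|y|\le\eta\le r^4$. For an orthonormal basis $e_i$ of
$T_yM$, a data point nearest to $g_y(re_i)$ equals $re_i+O(r^2)$. These points
define a seed disc.

For any seed disc, the Gram matrix has eigenvalues in $[r^2/2,3r^2/2]$. So
$\phi_0\in\calE$, $cr\le\ell\le Cr$, and $R^b\le C\gamma^{-b}=C/r$. By (G1),
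each $\tilde y_i$ is within $Cr^2$ of $T_yM$. By (G2), $\phi_0(B)$ is therefore
within $Cr^2$ of $M$, and Lemma~\ref{lem:W} gives $F\le Cr^2$. Finally
$|G|\le e^v/A\le r^{-k-1}$, so $\lambda G^{2q}\le r^2$. Thus
$P(\phi_0)\le Cr\le1$.
\end{proof}

\subsection{Embeddings with Small Penalty}

We first turn the integrals in $R$ into pointwise bounds.

\begin{lem}\label{lem:bilip}
For $\phi\in\calE$ and $x,x'\in B$,
$$cR^{-1}|x-x'|\le|\hphi(x)-\hphi(x')|\le CR^{1/p}|x-x'|.$$
\end{lem}

\begin{proof}
By Morrey's inequality, the sup norm and the $\frac12$-H\"older seminorm of
$d\hphi$ are at most $H=CR^{1/p}$. This gives the upper bound.

Let $f(x,x')=|\hphi(x)-\hphi(x')|/|x-x'|$. Fix $x_0\ne x_0'$, and put
$\mu=f(x_0,x_0')$ and $\varrho=(\mu/H)^2\le1$. There is a pair $x_1,x_1'\in B$
with $|x_1-x_1'|\ge\varrho$ and $f(x_1,x_1')\le4\mu$. Indeed, if
$|x_0-x_0'|\ge\varrho$, we keep the given pair. Otherwise let $e$ be the unit
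vector along $x_0'-x_0$. Then $|d\hphi_{x_0}(e)|\le\mu+H\varrho^{1/2}=2\mu$, and
we take $x_1=(1-\varrho)x_0$ and $x_1'=x_1+\varrho e$, both within $2\varrho$ of
$x_0$.

If each of $x_1,x_1'$ moves by at most $\varrho\mu/(4H)$, then $f$ stays below
$9\mu$. So $f\le9\mu$ on a subset of $B\times B$ of measure at least
$c(\mu/H)^{6k}$, and $R\ge c\mu^{-8k}(\mu/H)^{6k}$. Therefore
$\mu^{2k}\ge cR^{-7/4}$, which implies $\mu\ge c/R$.
\end{proof}

\begin{prop}\label{prop:chart}
Let $\phi\in\calE$ satisfy $P_0(\phi)\le1$. Then $\phi(B)\subset U$. For
$\psi=\pi\circ\phi$ and $\nu=\phi-\psi$, we have
\begin{equation}\label{nu}
|\nu|\le\gamma,\qquad[\nu]\le\gamma.
\end{equation}
The map $\psi$ is an embedding, and with $\Omega=\psi(B)$,
\begin{equation}\label{apriori}
\bigl||\Omega|-A\bigr|\le C\gamma A,\qquad A,\ell\le\eps^{-1},\qquad
\ell\ge\eta^{1/2},\qquad R\le\eta^{-2}.
\end{equation}
In particular, $\phi$ is $\eta^{-3}$-bi-Lipschitz.
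\end{prop}

\begin{proof}
The function $\ell^{-1}\delta\circ\phi$ is $CR$-Lipschitz, and by
Lemma~\ref{lem:W} the integral of its square is at most $2F\le2R^{-b}$. If $h$
is its maximum, then $h^2\min\{h/R,1\}^k\le CR^{-b}$. Since $b-k=15(k+2)$, we
get $h\le CR^{-15}$.

Next, $\ell\le R^2$. If not, take at least $cR^{k/2}$ points of $B$ at mutual
distances at least $R^{-1/2}$. By Lemma~\ref{lem:bilip}, points of $M$ nearest
to their images have mutual distances at least $\ell(cR^{-3/2}-2h)\ge1$. By
(G2), $V\ge cR^{1/2}\ge c\gamma^{-1/2}$, which contradicts (H2). Therefore
$\delta\circ\phi\le\ell h\le CR^{-13}\le\gamma$, so $\phi(B)\subset U$ and
$|\nu|\le\gamma$.

Let $\hat\nu=\nu/\ell$. By the chain rule, (G1), (G3) and
$\eps^{-1}\le R^{1/p}$,
$$\|d^2\hat\nu\|_p\le3\|d^2\hphi\|_p+C\eps^{-1}\ell\,\|d\hphi\|_{2p}^2\le CR^3.$$
So the $\frac12$-H\"older seminorm of $d\hat\nu$ is at most $CR^3$. For $x\in B$
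and a unit vector $e$, compare $d\hat\nu_x(e)$ with the difference quotient of
$\hat\nu$ between $(1-\varrho)x$ and $(1-\varrho)x+\varrho e$. For
$\varrho=R^{-12}$ this gives
$$|d\hat\nu_x(e)|\le2h/\varrho+CR^3\varrho^{1/2}\le CR^{-3}.$$
As $B$ is convex, Lemma~\ref{lem:bilip} yields $[\nu]\le CR^{-2}\le\gamma$.

Thus $\pi$ changes the length of each chord of $\phi(B)$ by a factor in
$[1-\gamma,1+\gamma]$. So $\psi$ is an embedding and
$||\Omega|-A|\le C\gamma A$. Hence $A\le2V\le\eps^{-1}$ and
$\ell\le\eps^{-1}$. Finally $1\ge R^bF\ge cR^b\eta\ell^{-2}$, which gives the
last two bounds in \eqref{apriori}. The bi-Lipschitz bound now follows from
Lemma~\ref{lem:bilip}.
\end{proof}

\subsection{A Lower Bound for the Gradient}

The next result is the main step of the proof.

\begin{prop}\label{prop:gradient}
There are $q=q(k)$ and $\omega=\eps^{a_1(k)}$ such that every $\phi\in\calE$
with $P(\phi)\le1$ and $A(\phi)<v-\kappa$ satisfies
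$\|\nabla P(\phi)\|_s\ge\omega$, provided $v\le V$.
\end{prop}

\begin{proof}
We use the notation of Proposition~\ref{prop:chart}. By \eqref{apriori},
$||\Omega|-A|\le\frac12\min\{A,\kappa\}$. Since $v\le V$, the number $m$ in
Theorem~\ref{thm:inflate} satisfies
\begin{equation}\label{m}
m\ge\tfrac12\min\{A,v-A,1\},\qquad A/m\le2\eps^{-k-2}.
\end{equation}
We also have $G\ge\kappa/A\ge\kappa\eps\ge r$. From $\lambda G^{2q}\le1$ we get
$A\ge\kappa\lambda^{1/(2q)}\ge\lambda$. Thus
\begin{equation}\label{floor}
P_0\ge\lambda G^{2q}\ge\lambda^2,\qquad\ell\ge\lambda.
\end{equation}

Let $Z$ be the field given by Theorem~\ref{thm:inflate} for $\Omega$. For a
constant $\Lambda\in[1,\eps^{-1}]$ to be chosen, set
$$w=Z\circ\psi+\Lambda\psi,\qquad u_0=w-\Lambda\phi=Z\circ\psi-\Lambda\nu.$$
By \eqref{nu}, $|u_0|\le2$ and $[u_0]\le3$. We have no control of the $H^s$
norm of $w$, so we smooth it. Fix a smooth probability density $\chi$ supported
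in the interior of $B$, and for $0<\sigma\le1/2$ define
$$w_\sigma(x)=\int_Bw((1-\sigma)x+\sigma z)\chi(z)\,dz,\qquad
u_\sigma=w_\sigma-\Lambda\phi\in H^s.$$
We estimate $dP(u_\sigma)$ in five steps. In Steps I--III, the constants $C$ do
not depend on $\Lambda$, $q$ or $\sigma$.
\medskip

\noindent\textbf{Step I: the volume term.}
The first variation of volume at $\psi$ in the direction $Z\circ\psi$ is
$\int_\Omega\dv_MZ\ge c_0m$. To compare it with the first variation at $\phi$,
fix $x$ and a basis $e_i$ of $\R^k$ such that the $d\phi_x(e_i)$ are
orthonormal. Then $|d\psi(e_i)-d\phi(e_i)|\le\gamma$ and
$|d(Z\circ\psi)(e_i)|\le2$. So the two integrands differ by at most $C\gamma$
times the volume element of $\phi$. Also $|dA(\nu)|\le C\gamma A$ by
\eqref{firstorder}. Using \eqref{m}, we find
$$dA(u_0)\ge c_0m-C\Lambda\gamma A\ge c_0m/2.$$
Since
$$-\frac{\partial\log G}{\partial A}=\frac1{1-e^{-(v-A)}}+\frac1A
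\ge\frac1{\min\{A,v-A,1\}},$$
we conclude that
\begin{equation}\label{dG}
d(G^{2q})(u_0)\le-\tfrac12qc_0\,G^{2q}.
\end{equation}

\noindent\textbf{Step II: the regularizer.}
On $\phi(B)$ we have $\|d\pi\|\le1+2\gamma$. Apply the chain rule to
$w=(Z\circ\pi+\Lambda\pi)\circ\phi$. By (G3) and Theorem~\ref{thm:inflate},
$$\ell^{-1}\|d^2w\|_p\le(\Lambda+4)\|d^2\hphi\|_p
+C\ell\bigl(\eps^{-2}+|\partial\Omega|/m\bigr)\|d\hphi\|_{2p}^2 .$$
Now $|\partial\Omega|\le C\ell^{k-1}S$, so by \eqref{apriori} and \eqref{m} the
last term is at most $C\eps^{-k-2}(1+S)\|d\hphi\|_{2p}^2$. The $p$-th power of
this is at most
$$\frac C\gamma(1+S)^p\int_B|d\hphi|^{2p}
\le\frac C\gamma\Bigl(1+S^{2p}+\int_B|d\hphi|^{4p}\Bigr)\le CR.$$
Therefore
\begin{equation}\label{d2w}
\ell^{-1}\|d^2w\|_p\le\Lambda\|d^2\hphi\|_p+CR^{1/p}.
\end{equation}
Minkowski's inequality gives
$\|d^2w_\sigma\|_p\le(1-\sigma)^{2-k/p}\|d^2w\|_p\le\|d^2w\|_p$. By H\"older's
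inequality,
$$dI(u_\sigma)=p\int_B|d^2\phi|^{p-2}\langle d^2\phi,\,d^2w_\sigma-\Lambda
d^2\phi\rangle
\le p\,\|d^2\phi\|_p^{p-1}\bigl(\|d^2w\|_p-\Lambda\|d^2\phi\|_p\bigr).$$
When we insert \eqref{d2w}, the terms containing $\Lambda$ cancel, and
$\ell^{-p}dI(u_\sigma)\le CR$. Together with \eqref{firstorder}, this gives a
constant $C_1=C_1(k)$, \emph{independent of $\Lambda$ and $q$}, such that
\begin{equation}\label{dR}
\calL_R(u_0)+\ell^{-p}dI(u_\sigma)\le C_1R,\qquad|d\log\ell(u_0)|\le C_1.
\end{equation}

\noindent\textbf{Step III: the data term.}
At $\psi(x)$, the vector $\nu(x)$ is normal to $M$ and $Z$ is tangent. By
Lemma~\ref{lem:W},
$$\nabla W(\phi)\cdot u_0\le-2\Lambda|\nu|^2+C\sqrt\eta
\le-2\Lambda W(\phi)+C\Lambda\sqrt\eta.$$
We integrate over $B$. By \eqref{floor}, $\sqrt\eta\,\ell^{-2}\le\lambda^3$, so
\begin{equation}\label{dF}
dF(u_0)\le-(2\Lambda-2C_1)F+\lambda^2.
\end{equation}

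\noindent\textbf{Step IV: the product.}
Fix $\Lambda$ and $q$, depending only on $k$, such that $2\Lambda-2C_1$ and
$qc_0/2$ are both at least $bC_1+4$. Write
$dP_0(u)=\calL(u)+bP_0R^{-1}\ell^{-p}dI(u)$, where
$$\calL(u)=bP_0R^{-1}\calL_R(u)+R^b\bigl(dF(u)+\lambda\,d(G^{2q})(u)\bigr).$$
By \eqref{floor}, $R^b\lambda^2\le P_0$. So \eqref{dG}, \eqref{dR} and
\eqref{dF} give
$$dP_0(u_\sigma)\le-3P_0+\calL(w_\sigma-w).$$
The functional $\calL$ involves only $u$ and $du$. Its norm on $C^1$ is
polynomially bounded, by \eqref{firstorder}, \eqref{apriori}, the inequality
$v-A>\kappa$, the bound $|\nabla W|\le C$ on $U$, and the bound
$[u]\le\eta^{-3}\sup|du|$.

The $C^{1,1/2}$ norm of $w$ is also polynomially bounded. For the derivatives,
this follows from $[w]\le4\Lambda$, \eqref{d2w}, \eqref{apriori} and Morrey's
inequality. For $\sup|w|$, note that $M$ is connected, is covered by $CV$ sets
of diameter $2\rho_0$, and passes within $\eta$ of the origin. Since
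$\|w_\sigma-w\|_{C^1}\le C\sigma^{1/2}\|w\|_{C^{1,1/2}}$, we can take $\sigma$
to be a fixed power of $\eps$ such that $|\calL(w_\sigma-w)|\le\lambda^2$. Then
$$dP_0(u_\sigma)\le-2\lambda^2.$$

\noindent\textbf{Step V: the Sobolev term.}
So far we have used only $P_0\le1$, so $\sigma$ does not depend on $\omega$.
Differentiating the kernel gives $\|w_\sigma\|_s\le C\sigma^{-s}\sup|w|$, which
is polynomially bounded. Choose $\omega=\eps^{a_1}\le\lambda^6$ such that this
bound implies $\omega\|w_\sigma\|_s^2\le\lambda^2$. Then
$$2\omega\langle\phi,u_\sigma\rangle_s
\le2\omega\bigl(\|\phi\|_s\|w_\sigma\|_s-\|\phi\|_s^2\bigr)
\le\omega\|w_\sigma\|_s^2\le\lambda^2,$$
so $dP(u_\sigma)\le-\lambda^2$. As $P\le1$, we have
$\|u_\sigma\|_s\le(1+\Lambda)\omega^{-1/2}$. Hence
$\|\nabla P\|_s\ge\lambda^2\omega^{1/2}/(1+\Lambda)\ge\omega$.
\end{proof}

\subsection{A Uniform Step Size and Convergence}

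From now on, $q$ and $\omega$ are fixed as in Proposition~\ref{prop:gradient}.

\begin{prop}\label{prop:step}
There is $t^*=\eps^{a_2(k)}$ with the following property. If $\phi\in\calE$,
$P(\phi)\le1$ and $0\le t\le t^*$, then $\phi-t\nabla P(\phi)\in\calE$, and
\begin{equation}\label{descent}
P(\phi-t\nabla P(\phi))\le P(\phi)-\tfrac t2\|\nabla P(\phi)\|_s^2.
\end{equation}
\end{prop}

\begin{proof}
Let $\mathcal N$ be the closed $H^s$ ball of radius $\eta^4$ about $\phi$. By
Proposition~\ref{prop:chart}, every $\phi'\in\mathcal N$ maps into $U$ and is
$2\eta^{-3}$-bi-Lipschitz, so $\mathcal N\subset\calE$. Also
$\|\phi'\|_{C^2}\le C\|\phi'\|_s\le C\omega^{-1/2}$. On $\mathcal N$, write
$$P(\phi')=\Theta_1(\phi')\int_BW\circ\phi'+\Theta_2(\phi'),\qquad
\Theta_1=R^b\ell^{-2}>0.$$
The functions $\Theta_1,\Theta_2$ are formed by a fixed number of sums,
products, powers and integrations from $e^{v-A}\le\eps^{-1}$ and from the
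quadratic expressions
$$\partial_i\phi'\cdot\partial_j\phi',\qquad|d^2\phi'|^2,\qquad
\frac{|\phi'(x)-\phi'(x')|^2}{|x-x'|^2},\qquad\|\phi'\|_s^2.$$
Negative or fractional powers are taken only of the third expression, of $A$,
and of the Gram determinants of $\phi'$ on $B$ and $\partial B$. All of these
have polynomially bounded reciprocals on $\mathcal N$. So $\Theta_1,\Theta_2$
and their first two derivatives are polynomially bounded on $\mathcal N$.

By Lemma~\ref{lem:W}, $\int W\circ\phi'$ and its first derivative are bounded by
$C$, and its Hessian is bounded above by $2$. Since $\Theta_1>0$, there is
$H=\eps^{-a}$ such that $\|\nabla P\|_s\le H$ and $d^2P(u,u)\le H\|u\|_s^2$ on
$\mathcal N$. For $t^*=\eta^4/H$ the step stays in $\mathcal N$, and Taylor's
formula gives \eqref{descent}.
\end{proof}

We use the following form of the {\L}ojasiewicz--Simon inequality
\cite[Thm.~1]{FM}. Let $P$ be real analytic on an open subset of a Hilbert
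space, and let $\phi_\infty$ be a critical point at which the Hessian is
Fredholm of index zero. Then there are $c_*>0$ and $\theta\in[1/2,1)$ such that
\begin{equation}\label{LS}
\|\nabla P(\phi)\|\ge c_*|P(\phi)-P(\phi_\infty)|^\theta
\end{equation}
for all $\phi$ near $\phi_\infty$.

\begin{prop}\label{prop:conv}
If $P(\phi_0)\le1$ and $0<t\le t^*$, then the sequence \eqref{flow} converges in
$H^s$ to a critical point $\phi_\infty\in\calE$.
\end{prop}

\begin{proof}
The function $P_0$ is real analytic on the open set of embeddings in
$C^2(B,\R^N)$. Indeed, $W$ is real analytic, the first three expressions in the
last proof are continuous quadratic maps into Banach algebras of bounded
functions, and taking a power is analytic at a function with a positive lower
bound.

By \eqref{descent}, $P(\phi_n)$ is nonincreasing and $\nabla P(\phi_n)\to0$. The
$\phi_n$ are bounded in $H^s$ and uniformly bi-Lipschitz, so a subsequence
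converges in $C^2$ to an embedding $\phi_\infty$. Along this subsequence
$dP_0(\phi_n)$ converges in $(C^2)^*$, so $\nabla P_0(\phi_n)$ converges in
$H^s$. Since $2\omega\phi_n=\nabla P(\phi_n)-\nabla P_0(\phi_n)$, the
subsequence converges in $H^s$, and $\phi_\infty\in\calE$ is critical. The
Hessian of $P_0$ factors through the compact inclusion $H^s\subset C^2$. Thus
the Hessian of $P$ is $2\omega\,\mathrm{Id}$ plus a compact operator, and
\eqref{LS} applies.

Let $e_n=P(\phi_n)-P(\phi_\infty)$, so $e_n\downarrow0$. If some $e_n=0$, the
sequence is constant from then on, by \eqref{descent}. Otherwise, whenever
\eqref{LS} holds at $\phi_n$, concavity and \eqref{descent} give
$$e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge(1-\theta)e_n^{-\theta}(e_n-e_{n+1})
\ge\tfrac12(1-\theta)c_*\|\phi_{n+1}-\phi_n\|_s.$$
Start at a late term of the subsequence and sum these inequalities. By
induction, the iterates never leave the neighborhood where \eqref{LS} holds, and
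their path has finite length. So the whole sequence converges to
$\phi_\infty$.
\end{proof}

\subsection{Gluing the Boundary}

\begin{lem}\label{lem:glue}
If $\phi\in\calE$ has $P_0(\phi)\le1$ and $A(\phi)\ge V-2\kappa$, then $\phi$ is
an $\eps$-chart.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:chart}, $\psi=\pi\circ\phi$ is an embedding and
$|M\setminus\Omega|\le3\kappa\le\eps$. It remains to find the gluing map. Each
set $g_y(D(\eps/8))$ has volume at least $c\eps^k>3\kappa$, so it meets
$\Omega$. Thus every point of $M$ is within intrinsic distance $\eps/4$ of
$\Omega$. Embeddings are open in $C^1$, so there is a smooth embedding
$\psi':B\to M$ within intrinsic distance $\eps/12$ of $\psi$ at each point.

Let $M'$ be the closure of $M\setminus\psi'(B)$. It is a compact Riemannian
manifold with boundary $\psi'(\partial B)$. For $z\in\partial B$, let
$\ell_z(\cdot)$ be the unit speed geodesic which enters $M'$ orthogonally at
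$\psi'(z)$. Let $\tau(z)\le\eps/3$ be the last time at which it realizes the
distance to $\partial M'$. We use the standard properties of the cut locus of a
boundary \cite[\S2.1]{KKL}: the function $\tau$ is positive and continuous, the
set $\mathcal C=\{\ell_z(\tau(z)):z\in\partial B\}$ has measure zero, and
$(z,t)\mapsto\ell_z(t)$ maps $\{0\le t<\tau(z)\}$ bijectively onto
$M'\setminus\mathcal C$. For small $\alpha>0$, define
\begin{align*}
\Psi(x)&=\psi'\bigl(x/(1-\alpha)\bigr),&&|x|\le1-\alpha,\\
\Psi\bigl((1-\alpha+\alpha\vartheta)z\bigr)&=\ell_z\bigl(\vartheta\,\tau(z)\bigr),
&&z\in\partial B,\ 0\le\vartheta\le1.
\end{align*}
Then $\Psi$ is continuous, maps the interior of $B$ bijectively onto
$M\setminus\mathcal C$, and maps $\partial B$ onto $\mathcal C$. So it is a
gluing map. For $\alpha$ small enough, $|\Psi-\psi'|\le\eps/2$, and hence
$|\Psi-\phi|\le\eps/2+\eps/12+\gamma\le\eps$.
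\end{proof}

\subsection{The Main Theorem}

Recall that $\kappa=\eps^{k+1}$, and that $\eta$, $\omega$ and $t^*$ are powers
of $\eps$ whose exponents depend only on $k$.

\begin{thm}\label{thm:main}
Assume {\rm(H1)--(H3)}, and let $P$ be the penalty of \S\ref{sec:notation} with
target volume $0<v\le\log(1/\eps)$. Let $\phi_0$ be a seed disc, or any other
element of $\calE$ with $P(\phi_0)\le1$. Fix $0<t\le t^*$, and define
$\phi_{n+1}=\phi_n-t\nabla P(\phi_n)$.
\begin{enumerate}
\item[(i)] The flow exists for all $n$. Every map $\phi$ on the segment from
$\phi_n$ to $\phi_{n+1}$ is an $\eta^{-3}$-bi-Lipschitz embedding, and
$\pi\circ\phi$ is an embedding into $M$.
\item[(ii)] The $\phi_n$ converge in $H^s$ to a critical point
$\phi_\infty\in\calE$.
\item[(iii)] If $V-\kappa\le v\le V$, then every critical point of $P$ in
$\{P\le1\}$ is an $\eps$-chart of $M$. In particular, $\phi_\infty$ is an
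$\eps$-chart. So are all but at most $2/(t\omega^2)$ of the $\phi_n$.
\item[(iv)] Suppose that the flow is run from a seed disc for
$\lceil2/(t\omega^2)\rceil$ steps, once for each positive multiple
$v\le\log(1/\eps)$ of $\kappa$. Then any iterate of largest volume among all
these runs is an $\eps$-chart of $M$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:seed}, Proposition~\ref{prop:step} and induction, all the
segments lie in $\calE\cap\{P\le1\}$. Now (i) follows from
Proposition~\ref{prop:chart}, and (ii) is Proposition~\ref{prop:conv}.

For (iii), let $P(\phi)\le1$ and $\|\nabla P(\phi)\|_s<\omega$.
Proposition~\ref{prop:gradient} gives $A(\phi)\ge v-\kappa\ge V-2\kappa$, so
$\phi$ is an $\eps$-chart by Lemma~\ref{lem:glue}. This covers the critical
points. Since $P\ge0$, summing \eqref{descent} gives
$\sum_n\|\nabla P(\phi_n)\|_s^2\le2/t$. So $\|\nabla P(\phi_n)\|_s\ge\omega$ for
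at most $2/(t\omega^2)$ indices $n$.

For (iv), note that $V\ge c>\kappa$ by (G2). So one of the runs has
$V-\kappa\le v\le V$, and by the proof of (iii) it contains an iterate with
$A\ge V-2\kappa$. An iterate of largest volume also satisfies this inequality,
and it has $P_0\le1$ for its own value of $v$. Lemma~\ref{lem:glue}, which holds
for every $v$, completes the proof.
\end{proof}

\begin{rem}
With $t=t^*$, the total number of steps in (iv) is polynomially bounded. The
same is true of the number of samples needed for (H3). Suppose that $L$ points
are drawn independently from a density on $M$ which is at least $f_0>0$, and
that each is then moved arbitrarily by at most $\eta/2$. By (G2) and a union
bound over an $\eta/4$-net, the Hausdorff distance from $Y$ to $M$ exceeds
$\eta$ with probability at most $CV\eta^{-k}\exp(-cf_0L\eta^k)$.
\end{rem}

\section{Discussion}

We have shown that the topology of the data need not be built into the domain
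of a gradient method. One domain serves for all closed connected manifolds of a
given dimension, and the topology is recorded in the way its boundary nearly
meets itself. An embedded ball cannot equal a closed manifold, so some error
$\eps>0$ is unavoidable for a limit in $\calE$. The boundary volume suggested in
\cite{GR} has a specific role in the proof. It does not pull the boundary
together; the volume term does that. Instead, it determines the scale at which
the inflating field can be smoothed, and so it controls the bending caused by
inflation.

The main quantitative question is whether the exponential dependence on $V$ can
be removed. It arises because Theorem~\ref{thm:inflate} may gain only one unit
of volume while the distortion grows by a constant factor. For a long thin
manifold, a better argument would have to use the ability of the flow to relax
the part of the ball behind the moving front. It would also be interesting to
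have a version of Theorem~\ref{thm:main} for a penalty which is invariant under
reparametrization. Our direction $u_0$ is the restriction of a vector field on
$U$ which depends only on $\phi(B)$ and $M$, so it remains available in that
setting.

Two further restrictions deserve study. We allow only noise which is
polynomially small in $\eps$, and noise of fixed size would need a different
data term or a preliminary denoising step. Finally, we take the dimension as
given. Whether a ball of too large a dimension can be made to collapse onto the
data, which is the other half of the speculation in \cite{GR}, is not settled
here.

\appendix
\section{The Lipschitz Truncation Lemma}

This lemma is due to Acerbi and Fusco \cite{AF}. We include the usual proof for
zero boundary values.

\begin{lem}\label{lem:trunc}
Let $D\subset\R^k$ be an open disc, $\zeta\in W^{1,2}_0(D,\R^k)$ and $\tau>0$.
There is a $C\tau$-Lipschitz map $\xi:\R^k\to\R^k$ which vanishes outside $D$
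and satisfies $|\{\xi\ne\zeta\}|\le C\tau^{-2}\|d\zeta\|_2^2$.
\end{lem}

\begin{proof}
Extend $\zeta$ by zero, and let $h$ be the Hardy--Littlewood maximal function of
$|d\zeta|$. Let $X$ be the set of Lebesgue points $x\in D$ of $\zeta$ with
$h(x)\le\tau$. By the maximal inequality,
$|D\setminus X|\le C\tau^{-2}\|d\zeta\|_2^2$. Summing the Poincar\'e inequality
over dyadic discs about $x\in X$ gives
$$\varrho^{-k}\int_{|z-x|<\varrho}|\zeta(z)-\zeta(x)|\,dz\le C\tau\varrho
\qquad(\varrho>0).$$
For $x,x'\in X$, take $\varrho=|x-x'|$ and average over the intersection of the
two discs. This shows that $|\zeta(x)-\zeta(x')|\le C\tau|x-x'|$. For
$\varrho=2\dist(x,\partial D)$, the map $\zeta$ vanishes on a fixed fraction of
the disc about $x$, so $|\zeta(x)|\le C\tau\dist(x,\partial D)$. Thus the map
equal to $\zeta$ on $X$ and to $0$ outside $D$ is $C\tau$-Lipschitz. Let $\xi$
be a Lipschitz extension of it to $\R^k$, taken one coordinate at a time.
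\end{proof}

\end{document}
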